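# Hyperproperties of Bounded Polynomial Programs Are Decidable up to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated methods for ∀\*∃\* hyperproperties of infinite-state systems look for a strategy that builds the witness trace step by step. They fail when the witness depends on the infinite future, which happens already in simple numerical programs. We study programs with finite control, bounded real variables, polynomial updates and closed polyhedral guards. For these programs we prove that the hyperlogic OHyperLTL, with observations at program locations, is decidable up to noise. Given δ > 0, our algorithm accepts every formula that holds δ-robustly and rejects every false formula. Robustness means that universal quantifiers also cover runs with errors up to δ, that real comparisons hold with margin δ, and that witnesses are stable: small disturbances are absorbed by nearby runs on the same control path. The quantifier prefix and the LTL body are arbitrary. With j ≥ 1 alternations and 1/δ in unary, the problem is j-EXPSPACE-complete, like finite-state HyperLTL model checking. The proof glues finite witnesses on windows of length O(1/δ) into one exact infinite witness. If we only ask that some witness exists under each disturbance, the problem becomes undecidable, even for affine programs with three variables.

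## 1 Introduction

Many correctness requirements compare several executions of a program, and many of them alternate quantifiers. Refinement, opacity and generalized non-interference all ask that for every execution there *exists* a matching one. Numerical software adds another example, backward stability: every run with arithmetic errors should be an exact run on a nearby input.

Consider the programs in Fig. 1, where ⋆ denotes a nondeterministic choice. Both print signed binary digits of their initial value, but `Approx` makes a small error in every iteration. Backward stability is the formula

$$\forall^{\texttt{Approx}}\pi.\ \exists^{\texttt{Exact}}\pi'.\ \Box\big(b_\pi=b_{\pi'}\wedge |x_\pi-y_{\pi'}|\le \tfrac1{10}\big).\tag{1}$$

It holds. However, the initial value of the witness depends on every error that `Approx` will ever make.

```
Approx:  x ← ⋆[-1/2,1/2]                  Exact:  y ← ⋆[-1,1]
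         repeat                                   repeat
           assume |x| ≤ 3/4                         assume |y| ≤ 1
           b ← ⋆{-1,0,1}; print b                   b ← ⋆{-1,0,1}; print b
           x ← 2x - b + ⋆[-1/100,1/100]             y ← 2y - b
```
*Fig. 1. Digit extraction with and without errors. Each iteration is one step.*

### 1.1 Verification up to Noise

Beutner and Finkbeiner [4] gave the first automated method for temporal ∀\*∃\*-safety properties of infinite-state systems. It searches for a witness strategy and a program reduction within a given predicate abstraction. They name three directions for further work: refining the abstraction automatically, going beyond safety bodies, and constructing prophecies that tell the strategy about the future. Behind all three is one question. For which infinite-state systems can existential trace quantification be verified *completely*?

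Exact verification is undecidable for most interesting classes. For safety properties of bounded real-valued systems, there is a classical remedy: a property that survives small perturbations can be proved in a sufficiently fine finite abstraction [3,12,22]. The reason is that an abstract path is a slightly perturbed run.

This argument does not extend to existential quantifiers. A perturbed run is not a witness, and there may be no exact run anywhere near it. We need a finite abstraction in which *every* infinite path has an exact run, and which still contains all witnesses that matter. We construct such an abstraction.

### 1.2 Contributions and Structure

Our results concern programs with finite control, bounded real variables, polynomial updates and closed polyhedral guards (Section 3). We call a run *stable* if every small disturbance can be absorbed by a proportionally close run on the same control path. The run that absorbs it may depend on the entire disturbance. Stability is required only of witnesses, and the rest of the program may behave arbitrarily (Section 4).

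- We compute a finite-state system that represents all δ-stable runs, and in which every path represents an exact run (Theorem 1, Section 5).
- We derive a decision procedure up to noise for every quantifier prefix and every LTL body, with asynchronous observations at program locations. Refining the abstraction succeeds exactly on the robustly true formulas. No predicates or prophecies have to be supplied (Theorem 2, Section 6).
- For j ≥ 1 alternations and 1/δ in unary, the procedure needs j-fold exponential space. This is optimal already for finite-state programs (Theorem 3).
- We show that stability cannot simply be dropped. No algorithm separates false ∀∃-safety formulas from those that have some witness under each disturbance (Theorem 4, Section 7).

Complete proofs are given in the appendix.

## 2 Overview: Witnesses from Overlapping Windows

### 2.1 A Witness That No Strategy Finds

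Number the iterations in Fig. 1 from 1, and let $e_t$ be the error in iteration $t$. Since $y$ stays bounded, the digits determine the initial value of the witness:

$$y_1=\sum_{t\ge1}2^{-t}b_t=x_1+\sum_{t\ge1}2^{-t}e_t .$$

Every sequence of errors is possible from $x_1=0$, because a suitable digit always keeps $|x|\le 1/2$. Even if the first $m$ errors and digits are zero, the required value of $y_1$ still ranges over an interval.

A strategy with bounded lookahead therefore cannot choose $y_1$. Prophecy variables with countable domains do not help, since they allow only countably many answers on a given prefix. Reductions do not help either, since every step is observed. So the game of [4] is lost for every choice of predicates.

### 2.2 Gluing Finite Segments

We give up on constructing the witness in temporal order. We fix a sequence of small boxes, called a *tube*, and check it one window at a time. For each window we ask: for every disturbance, is there a run segment that stays in the boxes? The segment may choose its own starting point.

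Segments from overlapping windows generally disagree, and in an expanding system no segment need extend to an infinite run. But we can fade slowly from one segment to the next. In boxes of width $O(\varepsilon)$, fading over $n$ steps causes an error of $O(\varepsilon/n)$ per step. The curvature of the updates adds $O(\varepsilon^2)$.

If the windows tolerate disturbances of size $\delta\varepsilon$, both errors are tolerable for $n\approx1/\delta$ and small $\varepsilon$. We would like to cancel the errors by choosing the opposite disturbance. This is circular, because the errors depend on the segments and the segments depend on the disturbance. A fixed-point theorem resolves the circularity and produces an exact run.

## 3 Preliminaries

We write $|\cdot|$ for the maximum norm and $\|w\|=\sup_t|w_t|$ for sequences.

**Programs.** A *bounded polynomial program* has finitely many locations, one of them initial, state variables $y\in\mathbb R^d$, choice variables $v\in\mathbb R^e$, and finitely many edges. We write $z=(y,v)$. Each edge $a$ has a source and a target location, a closed rational polytope $G_a\subseteq[-1,1]^{d+e}$ as its guard, and a polynomial update $f_a:\mathbb R^{d+e}\to\mathbb R^d$ with rational coefficients. Finite data, such as the digit in Fig. 1, is stored in the location.

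A *run* is an infinite sequence $(a_t,z_t)_{t\ge0}$ such that the edges form a path from the initial location, $z_t\in G_{a_t}$, and $y_0=0$. The first edge can initialize $y$ from $v$. The *disturbance* of the run is the sequence

$$w_t=y_{t+1}-f_{a_t}(z_t).$$

The run is *exact* if $w=0$, and it is a *δ-run* if $\|w\|\le\delta$. Its state at time $t$ consists of $y_t$ and the source of $a_t$.

**OHyperLTL.** We use the logic of [4], which extends HyperLTL [8]. A formula has the form

$$\varphi=Q_1\pi_1{:}\xi_1\ \cdots\ Q_k\pi_k{:}\xi_k.\ \phi,\qquad Q_i\in\{\forall,\exists\}.$$

Each quantifier names a program and a set $\xi_i$ of observed locations. It ranges over the exact runs that visit $\xi_i$ infinitely often, and binds $\pi_i$ to the sequence of observed states.

The body $\phi$ is an LTL formula in negation normal form. Its atoms are location tests and comparisons $p\ge0$ or $p>0$, where $p$ is a rational polynomial in the state variables of all traces. Formulas are closed under negation. We write $\models\varphi$ if $\varphi$ is true.

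**The Constant K.** Fix a rational $K\ge1$ with the following two properties on the unit cube. Every polynomial in $\phi$ is $K$-Lipschitz. Every update $f$ differs at $z$ from its tangent map at $z'$ by at most $K|z-z'|^2$. We can take $K=\max(1,D^2S)$, where $D$ is the largest degree and $S$ is the largest sum of absolute coefficients of a polynomial. In complexity statements, coefficients are written in binary and exponents in unary.

**Results We Use.**

- Kakutani's theorem [16]: let a map assign to each point of a nonempty compact convex set $C\subseteq\mathbb R^m$ a nonempty convex subset of $C$. If the map has a closed graph, then some point belongs to its own image.
- First-order sentences over the reals with two quantifier blocks are decidable in exponential time [23].
- OHyperLTL model checking is decidable for finite-state systems [4, Theorem 1].
- Finite-state HyperLTL model checking with j ≥ 1 alternations is j-EXPSPACE-complete [11,21].

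## 4 Robust OHyperLTL

Throughout, $0<\delta\le1$.

**Definition 1.** An exact run $(a_t,z_t)$ is *δ-stable* if, for every $r\in(0,\delta]$ and every $w$ with $\|w\|\le r$, there is a run $(a_t,\tilde z_t)$ on the same edges that has disturbance $w$ and satisfies $\|\tilde z-z\|\le r/\delta$.

Stability follows from a condition on the linearized program, in the manner of Robinson's regularity condition [24].

**Proposition 1.** *Let $(a_t,z_t)$ be an exact run, let $g_t$ be the tangent map of $f_{a_t}$ at $z_t$, and let $0<\gamma\le1$. Suppose that for every $w$ with $\|w\|\le\gamma$ the system*

$$\tilde y_0=0,\qquad \tilde z_t\in G_{a_t},\qquad \tilde y_{t+1}=g_t(\tilde z_t)+w_t\quad(t\ge0)\tag{2}$$

*has a solution. Then the run is $\gamma^2/(16K)$-stable. If all updates are affine, it is $\gamma/2$-stable.*

For affine programs, stability thus says, up to a factor of two, that the control path stays feasible under all disturbances.

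System (2) can be solved forwards along contracting directions, backwards along expanding directions whose initial value is free, and by adjusting $v$ along controllable directions. A stable run may mix these mechanisms.

**Semantics.** We define $\models_\delta\varphi$ by making three changes to the ordinary semantics:

1. Universal quantifiers range over δ-runs.
2. Existential quantifiers range over δ-stable runs.
3. A comparison $p\ge0$ or $p>0$ is satisfied only if $p\ge\delta$.

Location tests and observations are unchanged. Each change makes the formula harder to satisfy. So for $\delta'\le\delta$, the relation $\models_\delta\varphi$ implies $\models_{\delta'}\varphi$, which implies $\models\varphi$. We call $\varphi$ *robustly true* if $\models_\delta\varphi$ for some δ.

**Example 1.** Formula (1) holds robustly with $\delta=1/100$. A δ-run of `Approx` satisfies $x_{t+1}=2x_t-b_t+e_t$ with $|e_t|\le2/100$. Put $y_t=\sum_{i\ge0}2^{-i-1}b_{t+i}$. This is an exact run of `Exact` with $|x_t-y_t|\le2/100$ and $|y_t|\le0.77$.

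A disturbance $w$ with $\|w\|\le r\le\delta$ is absorbed by $\tilde y_t=y_t-\sum_{i\ge0}2^{-i-1}w_{t+i}$, with initial choice $\tilde y_1-w_0$. This moves every value by at most $2r$ and respects the guards.

**Scope.** Robustness is a real restriction. An equality between real values never holds with a margin, so it has to be stated with a tolerance. Discrete values can be compared exactly. Also, a run that keeps a real variable unchanged forever is not stable, because a constant disturbance drives the variable out of range.

## 5 Existential Quantification as a Finite Abstraction

Fix a program and a rational δ. We set

$$\varepsilon=\frac1{\lceil64K/\delta\rceil},\qquad r=\delta\varepsilon,\qquad n=\lceil8/\delta\rceil,\qquad \delta^*=\frac{r^2}{256K}.$$

**Tubes.** A *letter* $b=(a,c)$ consists of an edge $a$ and a *centre* $c\in(\varepsilon\mathbb Z\cap[-1,1])^{d+e}$. It denotes the compact convex set

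$$Z_b=\{z\in G_a: |z-c|\le2\varepsilon\}.$$

A *tube* is an infinite sequence of letters $b_t=(a_t,c_t)$ whose edges form a path from the initial location. A run *lies in* the tube if it has the same edges and $z_t\in Z_{b_t}$ for all $t$.

**Valid Windows.** A *window* is a sequence of letters $b_0\cdots b_{2n}$ with consecutive edges. It is *valid* if

$$\forall w_0,\dots,w_{2n-1}\in[-r,r]^d.\ \ \exists z_0\in Z_{b_0},\dots,z_{2n}\in Z_{b_{2n}}.\ \ \bigwedge_{t<2n}y_{t+1}=f_{a_t}(z_t)+w_t .$$

It is *initially valid* if this still holds with the additional conjunct $y_0=0$. A tube is *certified* if its first window is initially valid and all its windows are valid.

Window validity takes the place of the valid restrictions of [4]. A restriction requires a successor for *every* concrete state of an abstract state. A window quantifies over disturbances instead, and leaves the starting state to the witness.

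The certified tubes are exactly the traces of a finite-state system $\mathcal T^\exists$. Its states are the valid windows, and each state is labelled with its first letter. A transition shifts the window by one letter. The initial states are the initially valid windows that start in the initial location.

**Theorem 1.** *For every bounded polynomial program and every rational $\delta\in(0,1]$, the system $\mathcal T^\exists$ is computable and has the following properties.*

1. *Every δ-stable run lies in a certified tube.*
2. *Every certified tube contains an exact run, and every exact run in it is $\delta^*$-stable.*

*Proof (sketch).* For the first claim, round the run to the grid. For the second, fade between the segments of windows that overlap in $n$ steps. This realizes every disturbance of size $r$ in the linearized program, up to an error of $3r/4$. Kakutani's theorem removes this error together with the linearization error. Appendix B has the details. ∎

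*Remark 1.* Windows of length $\Omega(1/\delta)$ are necessary for this construction. Take the loop $y\leftarrow y+r$ and boxes centred at $0$. Every segment of at most $2/\delta$ steps can stay in the boxes under every disturbance of size $r$, by starting at $-2\varepsilon$. But no exact run stays in them forever.

## 6 Verification with Arbitrary Quantifier Alternation

**Universal Quantifiers.** Here we use the usual overapproximation. A tube is *plausible* if, for every $t$, there is a point $z_t\in Z_{b_t}$ such that $f_{a_t}(z_t)$ is within $2\varepsilon$ of the $y$-part of $c_{t+1}$, and $z_0$ can be chosen with $y_0=0$. The plausible tubes are the traces of a finite-state system $\mathcal T^\forall$ whose states are pairs of letters.

**The Abstract Formula.** We obtain $\varphi^\#$ from $\varphi$ as follows. Universal quantifiers range over $\mathcal T^\forall$ and existential quantifiers over $\mathcal T^\exists$, each built for the program that the quantifier names. Locations and observations are read from the letters. A comparison $p\ge0$ or $p>0$ holds on a tuple of letters if $p\ge\delta/2$ at their centres. The result is a finite-state OHyperLTL problem.

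**Theorem 2.** *Let $\varphi$ be any OHyperLTL formula over bounded polynomial programs, as in Section 3, and let $\delta\in(0,1]$ be rational. Then $\models\varphi^\#$ is decidable, and*

$$\models_\delta\varphi\quad\Longrightarrow\quad\models\varphi^\#\quad\Longrightarrow\quad\models_{\delta^*}\varphi\quad\Longrightarrow\quad\models\varphi .$$

*Proof (sketch).* Induct on the quantifier prefix. Theorem 1 translates witnesses between runs and tubes in both directions. Plausible tubes do the same for universal quantifiers. See Appendix C. ∎

Theorem 2 does not require the witness to be produced by a strategy. The finite-state problem has the ordinary trace semantics, so a witness tube may depend on all earlier traces in their entirety. Liveness needs no special treatment, because an exact run in a tube visits the same locations as the tube.

**Corollary 1 (Refinement).** *Check $\varphi^\#$ and $(\neg\varphi)^\#$ for $\delta=1,\frac12,\frac14,\dots$, and stop when one of them holds. Any answer is correct. The loop stops if and only if $\varphi$ or $\neg\varphi$ is robustly true.*

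This follows from Theorem 2 and the monotonicity of $\models_\delta$. For programs whose runs are all stable, the noise can be removed from the semantics.

**Corollary 2.** *Suppose that all exact runs of the programs in $\varphi$ are δ-stable. Then an algorithm accepts whenever $\varphi$ holds over exact runs with all comparisons at margin δ, and rejects whenever $\varphi$ is false.*

**Complexity.** The *gap problem* asks, given $\varphi$ and δ, to accept if $\models_\delta\varphi$ and to reject if $\not\models\varphi$. Either answer is allowed in the remaining case.

**Theorem 3.** *Fix $j\ge1$, and let $\delta=1/m$ with $m$ in unary. For formulas with $j$ quantifier alternations over bounded polynomial programs, the gap problem is solvable in j-EXPSPACE and is hard for that class.*

In particular, the ∀\*∃\* case is EXPSPACE-complete. The number of real variables is part of the input. So, in terms of complexity classes, bounded real variables add nothing to the cost of finite-state HyperLTL model checking.

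## 7 Undecidability Without Stability

A stable witness keeps its control path under disturbances. One might hope to allow a completely different witness for each disturbance.

Call a formula $\forall\pi.\exists\pi'.\phi$ *weakly δ-robust* if, for every δ-run $\pi$ and every $w$ with $\|w\|\le\delta$, there is a run $\pi'$ with disturbance $w$ such that $\phi$ holds with margin δ. Taking $w=0$ shows that such a formula is true.

**Theorem 4.** *No algorithm accepts all weakly $\frac1{16}$-robust formulas and rejects all false ones. This holds even for formulas $\forall\pi.\exists\pi'.\Box\theta$ with non-temporal $\theta$, where every step is observed, the universal program is finite-state, and the existential program has three state variables and affine updates.*

*Proof (sketch).* The existential program applies integer matrices modulo 1. A disturbance translates all candidate witnesses by the same amount, so it does not affect how they depend on the initial choice. That dependence can encode Post's correspondence problem. See Appendix D. ∎

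For affine programs, the essential difference is the order of two quantifiers. If the control path is chosen before the disturbance, verification is decidable up to noise. If it is chosen afterwards, it is not.

## 8 Related Work

**∀\*∃\*-Verification.** Coenen et al. [9] introduced witness strategies for hyperliveness, and Beutner and Finkbeiner [4] extended them to infinite-state systems. Itzhaky et al. [15] encode the game as Horn clauses. Their encoding is complete with respect to the game under bounded branching. Correnson and Finkbeiner [10] give a coinductive proof system, and Anand et al. [2] use barrier certificates for dynamical systems. Prophecy variables [1] make the game complete for finite-state systems [5,25]. To our knowledge, Theorem 2 is the first completeness result up to noise for alternating trace quantifiers over nonlinear real-valued programs that does not assume stability of the whole system.

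**Robust Decidability.** Fränzle [12], Asarin and Bouajjani [3], and Ratschan [22] showed that robust safety can be verified. Our system $\mathcal T^\forall$ is their construction. Liu [18] obtains completeness up to noise for controller synthesis, where the witness is a causal strategy. The form of our gap problem follows δ-decidability [13], which concerns sentences with finitely many bounded real variables. Henzinger and Raskin [14] proved undecidability under a different, topological notion of robustness. The matrix encoding in Theorem 4 is due to Paterson [19].

**Finite Models and Shadowing.** Finite models that approximate a system from both sides are known for incrementally stable control systems [20] and for hyperbolic diffeomorphisms [6]. Theorem 1 needs neither hypothesis, and it allows branching, guards and nondeterminism. Proving the existence of exact orbits by linearization and fixed points is standard in shadowing theory [7] and in the method of covering relations [26]. Slowly varying cut-offs are likewise used to localize banded operators [17]. We combine these two ideas into a finite test that captures all δ-stable runs at once.

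## 9 Conclusion

For bounded polynomial programs, existential trace quantification over stable witnesses reduces to finite-state model checking. This gives a refinement loop that is complete for robust formulas, covers liveness and arbitrary alternation, and needs no prophecies. The result does not cover unbounded data, exact equalities between reals, or witnesses that are not stable. We have not implemented the procedure, and the explicit abstraction is large. A natural next step is to check windows lazily, as Beutner and Finkbeiner do for restrictions.

## A Proofs for Section 4

We first isolate the fixed-point argument. Given compact convex sets $Z_t\subseteq\mathbb R^{d+e}$, call a sequence $z$ *admissible* if $z_t\in Z_t$ for all $t$ and $y_0=0$.

**Lemma 1.** *Let $\beta,\kappa\ge0$. For each $t$, let $g_t$ be affine and let $E_t:Z_t\to\mathbb R^d$ be continuous with $|E_t|\le\kappa$. Suppose that for every $w$ with $\|w\|\le\beta+\kappa$ there is an admissible $z$ with*

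$$|y_{t+1}-g_t(z_t)-w_t|\le\beta\quad\text{for all }t .$$

*Then there is an admissible $z$ with $y_{t+1}=g_t(z_t)+E_t(z_t)$ for all $t$.*

*Proof.* Fix a horizon $m$. For an admissible prefix $z=(z_0,\dots,z_m)$, put

$$\lambda(z)=\big(y_{t+1}-g_t(z_t)\big)_{t<m},\qquad E(z)=\big(E_t(z_t)\big)_{t<m}.$$

Let $C$ be the set of pairs $(z,w)$, with $z$ an admissible prefix and $w\in\mathbb R^{dm}$, such that $|w|\le\beta+\kappa$ and $|\lambda(z)-w|\le\beta$. Since $\lambda$ is affine, $C$ is compact and convex. By the hypothesis, every $w$ with $|w|\le\beta+\kappa$ occurs in some pair of $C$. Define

$$\Psi(z,w)=\{(z',w')\in C:\ w'=w-\lambda(z)+E(z)\}.$$

For $(z,w)\in C$, the prescribed $w'$ has norm at most $\beta+\kappa$, so $\Psi(z,w)$ is nonempty. It is convex because it is a slice of $C$. The graph of $\Psi$ is closed because $\lambda$ and $E$ are continuous. Kakutani's theorem gives $(z,w)\in\Psi(z,w)$, and hence $\lambda(z)=E(z)$.

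So for each $m$, the admissible sequences that satisfy the first $m$ equations form a nonempty closed subset of the compact space $\prod_tZ_t$. These sets decrease with $m$, so their intersection is nonempty. ∎

*Proof of Proposition 1.* The run $z$ solves (2) for $w=0$. Let $0<s\le\gamma$ and $\|w\|\le s$, and let $z'$ solve (2) for $(\gamma/s)w$. The guards are convex, so $z+(s/\gamma)(z'-z)$ solves (2) for $w$. The guards have diameter at most 2. Therefore

$$\text{if }\|w\|\le s\le\gamma,\text{ then (2) has a solution within distance }2s/\gamma\text{ of }z.\tag{3}$$

This proves the affine case.

In general, let $\delta=\gamma^2/(16K)$, let $0<r\le\delta$, and let $\|w\|\le r$. Put

$$Z_t=\{x\in G_{a_t}:|x-z_t|\le4r/\gamma\},\qquad E_t=f_{a_t}-g_t .$$

On $Z_t$ we have $|E_t|\le16Kr^2/\gamma^2=r^2/\delta\le r$. Apply Lemma 1 to the affine maps $g_t+w_t$, with $\beta=0$ and $\kappa=r$. Its hypothesis is (3) with $s=2r\le\gamma$. We obtain a run on the same edges with disturbance $w$. Its distance from $z$ is at most $4r/\gamma\le r/\delta$. ∎

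## B Proofs for Section 5

*Proof of Theorem 1.* There are finitely many windows, and their validity is a first-order sentence over the reals. So $\mathcal T^\exists$ is computable.

**Claim 1.** Let $(a_t,z_t)$ be δ-stable. Choose centres $c_t$ with $|c_t-z_t|\le\varepsilon$. The run lies in the resulting tube.

Take any window of this tube and any disturbance of size at most $r$ on its steps. Extend the disturbance by zeros. Since $r\le\delta$, stability gives a run with this disturbance within distance $r/\delta=\varepsilon$ of $z$. That run is within $2\varepsilon$ of the centres, so it lies in the tube. Its restriction to the window proves validity. For the first window it proves initial validity, because every run has $y_0=0$.

**Claim 2.** Fix a certified tube, and write $Z_t=Z_{b_t}$ and $f_t=f_{a_t}$. Validity implies that each $Z_t$ is nonempty. Choose arbitrary base points in the sets $Z_t$, and let $g_t$ be the tangent map of $f_t$ at the $t$-th base point. The diameter of $Z_t$ is at most $4\varepsilon$, and $\varepsilon\le\delta/(64K)$. Hence

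$$|f_t-g_t|\le16K\varepsilon^2\le r/4\quad\text{on }Z_t.\tag{4}$$

*Step 1: gluing.* We show that for every $w$ with $\|w\|\le r$ there is an admissible $z$ with

$$|y_{t+1}-g_t(z_t)-w_t|\le3r/4\quad\text{for all }t.\tag{5}$$

For each $j\ge0$, validity gives a segment $z^j$ in the tube on the times $jn,\dots,(j+2)n$ with disturbance $w$. We take $z^0$ with $y^0_0=0$. By (4), each segment satisfies

$$|y^j_{t+1}-g_t(z^j_t)-w_t|\le r/4\qquad\big(jn\le t<(j+2)n\big).\tag{6}$$

For $t\le n$, put $z_t=z^0_t$. For $t=(j+1)n+i$ with $0\le i\le n$, put

$$z_t=\Big(1-\frac in\Big)z^j_t+\frac in\,z^{j+1}_t .$$

Both segments are defined at these times, and the definitions agree at the multiples of $n$. The sequence is admissible because each $Z_t$ is convex.

For $t<n$, (5) follows from (6). For $t=(j+1)n+i$ with $i<n$, let $\theta=i/n$. Since $g_t$ is affine,

$$\begin{aligned}
y_{t+1}-g_t(z_t)-w_t={}&(1-\theta)\big(y^j_{t+1}-g_t(z^j_t)-w_t\big)+\theta\big(y^{j+1}_{t+1}-g_t(z^{j+1}_t)-w_t\big)\\
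&+\tfrac1n\big(y^{j+1}_{t+1}-y^j_{t+1}\big).
\end{aligned}$$

By (6), the first line has norm at most $r/4$. The second has norm at most $4\varepsilon/n\le r/2$. This proves (5).

*Step 2: an exact run.* By (4) and (5), Lemma 1 applies with $\beta=3r/4$, $\kappa=r/4$ and $E_t=f_t-g_t$. It gives an admissible $z$ with $y_{t+1}=f_t(z_t)$ for all $t$. This is an exact run in the tube.

*Step 3: stability.* Take any exact run in the tube, and use its points as the base points in Step 1. Given $w$ with $\|w\|\le r/4$, apply Lemma 1 with the same $\beta$ and $\kappa$ and the constant functions $E_t=w_t$. This yields a solution of (2). Proposition 1 with $\gamma=r/4$ shows that the run is $r^2/(256K)$-stable. ∎

## C Proofs for Section 6

*Proof of Theorem 2.* The systems $\mathcal T^\forall$ and $\mathcal T^\exists$ are finite and computable, so $\models\varphi^\#$ is decidable by [4, Theorem 1]. The last implication was noted in Section 4. For the other two we need three facts.

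**(a)** *Every plausible tube contains a δ-run.* Take the points $z_t$ from the definition of plausibility. Both $f_{a_t}(z_t)$ and $y_{t+1}$ are within $2\varepsilon$ of the $y$-part of $c_{t+1}$. So the disturbance is at most $4\varepsilon\le\delta$.

**(b)** *Every $\delta^*$-run lies in a plausible tube.* Choose centres within $\varepsilon$ of the run. Since $\delta^*\le\varepsilon$, the points of the run witness plausibility.

**(c)** *Suppose that runs lie in given tubes. If the body holds on the runs with margin δ, then its abstract version holds on the tubes. If the abstract version holds on the tubes, then the body holds on the runs with margin $\delta^*$.*

Indeed, a run and its tube have the same locations and therefore the same observed positions. At each of these positions, the value of an atom's polynomial on the runs differs from its value at the centres by at most $2K\varepsilon\le\delta/32$. So $p\ge\delta$ on the runs implies $p\ge\delta/2$ at the centres. In turn, that implies $p\ge\delta/4\ge\delta^*$ on the runs. All operators of a formula in negation normal form are monotone, which proves (c).

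Now let $\psi$ be a suffix of $\varphi$. Assign runs to its free trace variables, together with tubes in which these runs lie. We show by induction on the number of quantifiers in $\psi$:

1. If the runs satisfy $\psi$ under $\models_\delta$, then the tubes satisfy $\psi^\#$.
2. If the tubes satisfy $\psi^\#$, then the runs satisfy $\psi$ under $\models_{\delta^*}$.

The base case is (c). In the inductive step, note that a run is observed infinitely often exactly when its tube is.

Suppose $\psi=\forall\pi.\psi'$. For statement 1, take a plausible tube, choose a δ-run in it by (a), and apply the induction hypothesis. For statement 2, take a $\delta^*$-run, choose a plausible tube around it by (b), and apply the induction hypothesis.

Suppose $\psi=\exists\pi.\psi'$. For statement 1, the δ-stable witness lies in a certified tube by Theorem 1(1), and this tube is an abstract witness by the induction hypothesis. For statement 2, the certified witness tube contains a $\delta^*$-stable run by Theorem 1(2), and this run is a witness by the induction hypothesis.

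Taking $\psi=\varphi$ completes the proof. ∎

*Proof of Corollary 2.* Let all quantifiers range over $\mathcal T^\exists$. By Theorem 1 and the assumption, every exact run lies in a certified tube, and every certified tube contains an exact run. Use these two facts in place of (a) and (b) in the induction above. ∎

*Proof of Theorem 3.* The numbers $K$ and $1/\varepsilon$ have polynomially many bits, so a letter has polynomially many bits. As $m$ is unary, $n$ is polynomial, and a window also has polynomially many bits. Validity and plausibility are real sentences of polynomial size with at most two quantifier blocks. Hence all abstract systems can be built explicitly in exponential time.

We remove unobserved states by graph reachability, as in [4, Theorem 1], which does not increase the number of states. We then use the automata construction of [11]. The Büchi automaton for the body or its negation has exponential size, and its alphabet of letter tuples is also exponential. Taking the product with the systems of the innermost quantifier block keeps the size exponential. Each of the $j$ alternations costs one complementation, and thus one more exponential. The final emptiness test runs on the fly, in space logarithmic in the size of the last automaton. This is $j$-fold exponential space. By Theorem 2, the answer solves the gap problem.

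For hardness, view a finite Kripke structure as a program with one state variable, guards $[-1,1]$ and updates $y\leftarrow0$. Observe all locations, and express atomic propositions as location tests. Every exact run is 1-stable, and disturbances do not change the possible sequences of locations. So $\models_1$ and $\models$ both coincide with the HyperLTL semantics, and the lower bound of [21] applies. ∎

## D Proofs for Section 7

*Proof of Theorem 4.* Let $(p_i,q_i)_{i=1}^m$ be an instance of Post's correspondence problem over the digits $\{1,2\}$. Write $[p]$ for the value of the word $p$ in base 3. Distinct words have distinct values. In this proof, $y_1,y_2,y_3$ denote the three state variables. Define integer matrices by

$$M_i(y_1,y_2,y_3)=\big(3^{|p_i|}y_1+[p_i]\,y_3,\ \ 3^{|q_i|}y_2+[q_i]\,y_3,\ \ y_3\big),$$

where $|p|$ is the length of $p$. For a sequence $\sigma$ of indices, let $p_\sigma$ and $q_\sigma$ be the corresponding concatenations. Applying the matrices of $\sigma$ to $(0,0,v)$ gives $([p_\sigma]v,[q_\sigma]v,v)$.

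Both programs have the locations *init*, *ready*, $1,\dots,m$, *check* and *done*, and the same control graph. Control moves from *init* to *ready*, and then through a nonempty sequence of indices. It either continues with indices forever, or moves to *check* and then stays in *done*.

The universal program has trivial guards and updates. The existential program has the following edges, where all guards include the bounds $[-1,1]$:

- Into *ready*: $y\leftarrow(0,0,v)$, with guard $|v|\le1/2$.
- Into $i$, one edge for each $k\in\mathbb Z^3$: $y\leftarrow M_iy-k$, with guard $|M_iy-k|\le1/2$.
- Into *check*, one edge for each $k\in\mathbb Z$: $y\leftarrow(y_1-y_2-k,0,0)$, with guard $|y_1-y_2-k|\le1/2$.
- Into *done*: $y\leftarrow0$.

Only finitely many $k$ have a nonempty guard, and we keep only those. Every state in the cube enables some edge into each successor location. After a disturbance of at most $1/16$, the new state is again in the cube. So every location sequence can be followed, from every initial choice $v$ and under every such disturbance.

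The formula is

$$\forall\pi.\exists\pi'.\ \Box\Big(\mathit{loc}_\pi=\mathit{loc}_{\pi'}\ \wedge\ \big(\mathit{loc}_{\pi'}\ne\mathit{check}\ \vee\ y_{1,\pi'}\ge\tfrac14\ \vee\ y_{1,\pi'}\le-\tfrac14\big)\Big).$$

If $\pi$ never reaches *check*, any run that follows its locations is a witness. Suppose $\pi$ reaches *check* after the index sequence $\sigma$, and fix a disturbance $w$. Integer matrices preserve congruence modulo $\mathbb Z^3$. So, just before the step into *check*, every run with these locations and this disturbance satisfies

$$y_1-y_2\equiv\big([p_\sigma]-[q_\sigma]\big)\,v+c\pmod 1 .$$

Here $c$ depends only on $\sigma$ and $w$, and $c=0$ if $w=0$.

Suppose the instance has a solution $\sigma$. Then every exact run that follows $\sigma$ arrives in *check* with $y_1=0$. So the formula is false.

Suppose it has no solution. Then the coefficient of $v$ is a nonzero integer for every $\sigma$. Some $v\in[-1/2,1/2]$ therefore makes $y_1-y_2\equiv1/2$. Choose the edge into *check* that assigns $1/2$ to $y_1$. After the disturbance, $y_1\ge7/16\ge1/4+1/16$. So the formula is weakly $\frac1{16}$-robust.

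An algorithm as in the theorem would thus decide Post's correspondence problem. ∎
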